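# Separation Results for Temporal Restricted Boltzmann Machines and Deterministic Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temporal Restricted Boltzmann Machine (TRBM) carries a random binary state through time. The Recurrent Temporal Restricted Boltzmann Machine (RTRBM) replaces it by a deterministic real state. Odense and Edwards suggested that the two have the same representational power. We prove that the processes generated exactly by both, with finite weights and any number of hidden nodes, are precisely the strictly positive processes with finite time dependence. The reason is a rigidity theorem: an RTRBM process of finite Hankel rank has only finitely many predictive states.

We then study softmax networks built from exponentials and semialgebraic operations. These include sigmoid, ReLU, LSTM and GRU networks, but exclude softplus networks and the RTRBM. Against any TRBM with one hidden node and nonzero visible and temporal connections, every fixed recurrent architecture of this kind has a Kullback–Leibler rate bounded away from zero, however large its weights. For all but countably many initial distributions, arbitrary precision on $T$ steps requires the number of parameters times the depth to be exponential in $T$. For RTRBMs of fixed size we prove the lower bound on the rate when the weights are bounded.

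**Keywords:** TRBM, RTRBM, hidden Markov model, universal approximation, functional transcendence

## 1. Introduction

A sequence model can keep its memory in a random state or in a deterministic function of the observations. The TRBM (Sutskever and Hinton, 2007) does the first. The RTRBM (Sutskever et al., 2008) does the second, which makes it much easier to train. Odense and Edwards (2016) proved that the RTRBM, and the TRBM with longer temporal connections, approximate every time-homogeneous process with finite time dependence. Their number of hidden nodes depends on neither the precision nor the number of time steps. They considered it likely that the two machines have equal representational power. The question we address is what is lost when a random state is replaced by a deterministic one.

Related work gives partial answers. Recurrent language models with threshold units correspond to deterministic probabilistic automata (Svete and Cotterell, 2023), but such networks have finitely many states by construction. A ReLU network reproduces any nondeterministic probabilistic automaton if its output layer may take logarithms, and approximates it if the logarithm is replaced by a large enough perceptron (Svete et al., 2024). Bishop and Bonilla (2022) approximate stable Bayesian filters uniformly in time, with networks that depend on the precision. Desbouvries et al. (2022) compare the two kinds of state in the linear Gaussian case.

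None of this excludes a clever sigmoid network that reproduces a hidden Markov model exactly. Nor does it exclude networks of one fixed size that converge to it as their weights diverge. Such limits can compute functions that no single network computes (Petersen et al., 2021).

Section 2 settles the first possibility for the RTRBM and finds the exact intersection of the two machine classes. Section 3 excludes both possibilities for softmax networks built from exponentials and semialgebraic operations, already for targets with two hidden states.

### 1.1 The Machines

Let $X=\{0,1\}^n$. A *process* $R$ is the law of an infinite sequence in $X$, and $R(w)$ is the probability that the sequence begins with the word $w$. **Throughout, processes are strictly positive: $R(w)>0$ for every $w$.** This holds for every machine with finite weights.

A TRBM with $N$ hidden nodes is given by

$$P(v^{(t)},h^{(t)}\mid h^{(t-1)})\propto\exp\left(v^{(t)\top}Wh^{(t)}+c^\top v^{(t)}+h^{(t)\top}(b+W'h^{(t-1)})\right),$$

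with $b_{init}$ in place of $W'h^{(t-1)}$ at $t=0$. We call $(W^\top v^{(t)}+b+W'h^{(t-1)})_j$ the *input* of node $j$.

A TRBM is a hidden Markov model with positive transition probabilities $A(h\mid h')$ and positive emission probabilities $B(v\mid h)$. We write $P_\pi$ for its visible process when $h^{(0)}$ has distribution $\pi$. Taking $\pi$ stationary for $A$ gives the *stationary version*.

The RTRBM replaces $h^{(t-1)}$ by its conditional mean. We use the total hidden bias $z\in\mathbb R^N$ as its state. The state starts at $b+b_{init}$, and after the symbol $a\in X$ it becomes

$$\phi_a(z)=b+W'\sigma(z+W^\top a),\qquad \sigma(y)=\frac1{1+e^{-y}}.\tag{1}$$

Let $Q_z$ be the process started at $z$, and let $\phi_u(z)$ be the state after the word $u$. Summing out the hidden nodes gives

$$\frac{Q_z(a)}{Q_z(\mathbf 0)}=e^{c^\top a}\prod_{j=1}^N\left(1+\left(e^{(W^\top a)_j}-1\right)\sigma(z_j)\right).\tag{2}$$

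### 1.2 Approximation

The *predictive states* of $R$ are the processes $R(w\mid u)=R(uw)/R(u)$, one for each word $u$. Regarded as functions of $w$, they span a vector space whose dimension is the *rank* of $R$. This is also the rank of the Hankel matrix $(R(uw))_{u,w}$. A TRBM process has rank at most $2^N$, since its predictive states have the form $P_\pi$ and $P_\pi$ is linear in $\pi$.

We call $R$ *finite-state* if it has finitely many predictive states. It has *finite time dependence* if, for some $m$, the probability $R(a\mid u)$ depends on $u$ only through its last $m$ symbols whenever $|u|\ge m$. Finite time dependence implies that $R$ is finite-state, which implies finite rank.

Put

$$KL_T(R\|Q)=\sum_{w\in X^T}R(w)\log\frac{R(w)}{Q(w)}.$$

A family $\mathbf Q$ *approximates $R$ on $T$ steps* if $\inf_{Q\in\mathbf Q}KL_T(R\|Q)=0$. It *approximates $R$* if this holds for every $T$. For the family of machines of one fixed size, this is what the constructions of Odense and Edwards achieve. By Pinsker's inequality and positivity, $\mathbf Q$ approximates $R$ exactly when $R$ is a pointwise limit of members of $\mathbf Q$.

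### 1.3 Two Facts About the Exponential Function

We write $\operatorname{td}$ for transcendence degree.

**Fact A** (Ax, 1971, Theorem 3). *Consider a field of characteristic zero with a set of derivations whose common kernel is $C$. Let $y_1,\dots,y_r$, with $r\ge1$, be $\mathbb Q$-linearly independent modulo $C$. Let $Y_1,\dots,Y_r$ be nonzero and satisfy $\partial Y_i=Y_i\,\partial y_i$ for each of the derivations. Then*

$$\operatorname{td}_C\,C(y_1,\dots,y_r,Y_1,\dots,Y_r)\ge r+1.$$

A set is *definable* if it is described by a first-order formula in $+,\times,<,\exp$ and real constants.

**Fact B** (Wilkie, 1996; van den Dries and Miller, 1994). *Every definable subset of $\mathbb R^N$ is a finite union of analytic cells. Each cell is a point, or a definable connected analytic manifold that is analytically isomorphic to an open subset of some $\mathbb R^r$. In particular, an infinite definable subset of $\mathbb R$ contains an interval.*

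## 2. Separation Results for the TRBM and the RTRBM

### 2.1 RTRBMs of Finite Rank

A hidden Markov process usually has infinitely many predictive states (Blackwell, 1957), and the real state of an RTRBM has room for infinitely many. Our first theorem shows that this room cannot be used for any process of finite rank.

**Theorem 1:** *A process of finite rank is generated by an RTRBM if and only if it is finite-state.*

**Proof:** Steps 1 to 4 prove necessity. We let the initial state vary and regard all later states as analytic functions of it. Finite rank confines the output probabilities to a finitely generated field. Fact A then shows that only a finite-dimensional *core* of state coordinates can affect the output, and that the core eventually consists of constants. The minimization in Step 2 is the predimension method from the model theory of exponentiation (Zilber, 2005; Kirby, 2010). Step 5 proves sufficiency.

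**Step 1:** Suppose an RTRBM generates $R$, and let $\mathcal H$ be the finite-dimensional span of the predictive states. The set

$$Z=\{z\in\mathbb R^N:Q_z\in\mathcal H\}$$

contains every state that the machine reaches. We show that it is a finite union of analytic cells.

Choose words $w_1,\dots,w_r$ such that evaluation at them is an isomorphism $\mathcal H\to\mathbb R^r$. Membership in $Z$ is then expressed by equations

$$Q_z(w)=\sum_{i=1}^r\alpha_{w,i}\,Q_z(w_i),\tag{3}$$

one for each word $w$, with real constants $\alpha_{w,i}$. Both sides are analytic and definable in $z$.

We prove by induction on dimension that $Y\cap Z$ is a finite union of cells for every definable $Y$. Decompose $Y$ into cells. On a given cell, either all the equations hold identically, or one of them cuts out a definable subset of smaller dimension. In the first case the cell lies in $Z$. In the second we apply the induction hypothesis to that subset. Taking $Y=\mathbb R^N$ finishes the step.

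**Step 2:** Fix a cell $M\subset Z$ of positive dimension. We work in the fraction field of the real analytic functions on $M$. Its partial derivatives have common kernel $\mathbb R$. Let $z_{u,j}$ be the $j$th coordinate of $\phi_u$, restricted to $M$.

Let $F$ be generated over $\mathbb R$ by the coordinates $z_j$ and the functions $Q_z(w_i)$. By (3), $F$ contains all the odds

$$o_{u,a}=\frac{Q_z(ua)}{Q_z(u\mathbf 0)}=\frac{Q_{\phi_u(z)}(a)}{Q_{\phi_u(z)}(\mathbf 0)}.$$

Let $V$ be the $\mathbb Q$-span of $\mathbb R$ and all the $z_{u,j}$. For $\mathbb Q$-subspaces $\mathbb R\subset U\subset V$ with $\dim_{\mathbb Q}U/\mathbb R$ finite, define

$$\delta(U)=\operatorname{td}_{\mathbb R}F(U,e^U)-\dim_{\mathbb Q}U/\mathbb R .$$

This is a nonnegative integer by Fact A. Fix $U$ minimizing it, and put $E=F(U,e^U)$.

We claim that *elements of $V$ that are $\mathbb Q$-linearly independent modulo $U$ have exponentials that are algebraically independent over $E$.*

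Let $U'$ be the span of $U$ and the $z_{u,j}$ with $|u|\le t$, where $t$ is large enough that $U'$ contains the given elements. Extend these elements to a basis $y_1,\dots,y_l$ of $U'/U$. By (1), each $z_{ua,i}$ is a rational function of the $e^{z_{u,j}}$, and the initial coordinates lie in $F$. Hence $U'\subset E(e^{U'})$, so $F(U',e^{U'})$ is algebraic over $E(e^{y_1},\dots,e^{y_l})$. Since $\delta(U')\ge\delta(U)$, its transcendence degree over $E$ is at least $l$. This proves the claim.

**Step 3:** Call $z_{u,j}$ a *core coordinate* if it belongs to $U$. Let $E_u$ be generated over $\mathbb R$ by the exponentials of the core coordinates at $u$. Suppose that $g$ is a real polynomial in functions $\sigma(z_{u,j}+\kappa)$, with $u$ fixed and the $\kappa$ real. We show that

$$g\in E\quad\Longrightarrow\quad g\in E_u.\tag{4}$$

The coordinates $z_{u,j}$ generate a free abelian subgroup of $V/U$. Let $y_1,\dots,y_l\in V$ represent a basis of it. Then

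$$e^{z_{u,j}}=\gamma_j\prod_{i=1}^l(e^{y_i})^{m_{ji}},\qquad\gamma_j\in e^U,\quad m_j\in\mathbb Z^l,$$

and $m_j=0$ exactly for the core coordinates.

By Step 2, the $e^{y_i}$ may be treated as indeterminates over $E$. Choose $\omega\in\mathbb Z^l$ with $m_j\cdot\omega\ne0$ whenever $m_j\ne0$, and substitute $\tau^{\omega_i}$ for $e^{y_i}$, where $\tau$ is a new indeterminate. Each sigmoid becomes

$$\frac{e^\kappa\gamma_j\tau^{m_j\cdot\omega}}{1+e^\kappa\gamma_j\tau^{m_j\cdot\omega}},$$

a rational function that is regular at $\tau=0$. Now set $\tau=0$. The sigmoids of core coordinates are unchanged, and the others become $0$ or $1$. The element $g$ is unchanged because it lies in $E$. This proves (4).

**Step 4:** Let $U_t$ be the $\mathbb Q$-span of $\mathbb R$ and the core coordinates at words of length at least $t$. These spaces decrease and lie in $U$, so $U_t=U_{t+1}$ for some $t$.

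Take a core coordinate $z_{ua,i}$ with $|u|\ge t$. It lies in $E$, so by (1) and (4) it lies in $E_u\subset\mathbb R(e^{U_t})$. Therefore

$$U_t=U_{t+1}\subset\mathbb R(e^{U_t}),\qquad\text{and so}\qquad\operatorname{td}_{\mathbb R}\mathbb R(U_t,e^{U_t})\le\dim_{\mathbb Q}U_t/\mathbb R.$$

Fact A forces $U_t=\mathbb R$. Thus $E_u=\mathbb R$ whenever $|u|\ge t$. The odds $o_{u,a}$ lie in $F\subset E$, so by (2) and (4) they are constant on $M$ for all such $u$. It follows that $Q_{\phi_u(z)}$ does not depend on $z\in M$ when $|u|\ge t$.

This is also true, trivially, for cells that are points. Take one $t$ that works for all the cells of $Z$. If $|u|=t$, the predictive state $R(\cdot\mid u'u)$ is determined by $u$ and by a cell containing the state reached after $u'$. Only finitely many words are shorter than $t$. Hence $R$ is finite-state.

**Step 5:** Conversely, let $R$ have a finite set $S$ of predictive states, and write $sa$ for the state that follows $s$ after the symbol $a$. We adapt the control nodes of Odense and Edwards and then remove their error. Smirnov (2026) similarly passes from approximate to exact representation for belief networks.

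Let $d$ be Hamming distance and $\tau=e^{-\beta}$. Take $b=0$, $c=0$, and one hidden node for each $(s',a)\in S\times X$. Since $d(v,a)$ is affine in $v$, we can choose $W$ and vectors $z_s$ such that

$$(z_s+W^\top v)_{(s',a)}=\log\rho_{s',a}-\beta d(v,a)-\beta\,\mathbf 1[s'\ne s],$$

where the $\rho_{s',a}$ are positive parameters. The probability $Q_{z_s}(a)$ is a rational function of $(\rho,\tau)$. It is regular at $\tau=0$, where it equals

$$\frac{1+\rho_{s,a}}{\sum_{a'}(1+\rho_{s,a'})}.\tag{5}$$

The map (5) is a submersion from positive arrays $\rho$ onto the positive stochastic matrices. By the implicit function theorem there is a continuous $\rho(\tau)$, with $\rho(0)$ positive, for which $Q_{z_s}(a)=s(a)$ for all $s,a$ and all small $\tau>0$.

As $\tau\to0$, the vector $\sigma(z_s+W^\top a)$ tends to a positive multiple of the unit vector indexed by $(s,a)$. For small $\tau$ these vectors are therefore a basis, and we can define $W'$ by

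$$W'\sigma(z_s+W^\top a)=z_{sa}.$$

Let $b_{init}=z_{s_0}$, where $s_0=R$ is the initial predictive state. This RTRBM generates $R$. ■

### 2.2 Comparison with the TRBM

We first state a lemma that turns a failure of approximation into a loss at a fixed rate. A family is *closed under conditioning* if it contains the predictive states of its members.

**Lemma 1:** *Let $\mathbf R$ and $\mathbf Q$ be closed under conditioning, with $\mathbf R$ compact under pointwise convergence. If $\mathbf Q$ approximates no member of $\mathbf R$, then there are $\epsilon>0$ and $L$ such that $KL_T(R\|Q)\ge\epsilon\lfloor T/L\rfloor$ for all $R\in\mathbf R$, $Q\in\mathbf Q$ and $T$.*

**Proof:** See Appendix B.

**Theorem 2:**

*(a) An RTRBM process is approximated by the TRBMs of some fixed size, with unrestricted weights, if and only if it is finite-state.*

*(b) A process is generated both by a TRBM and by an RTRBM if and only if it has finite time dependence.*

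*(c) Let $P$ be a TRBM process whose stationary version does not have finite time dependence. For all $N$ and $\Theta$ there are $\epsilon>0$ and $L$ such that*

$$KL_T(P\|Q)\ge\epsilon\lfloor T/L\rfloor$$

*for all $T$ and every RTRBM $Q$ with $N$ hidden nodes and parameters in $[-\Theta,\Theta]$. In particular, the divergence from $P$ to any single RTRBM grows linearly.*

**Proof:** Step 1 proves (a), Steps 2 and 3 prove (b), and Step 4 proves (c).

**Step 1:** Having rank at most $2^N$ is expressed by the vanishing of Hankel minors, so it is preserved by pointwise limits. An RTRBM process approximated by TRBMs with $N$ hidden nodes is therefore finite-state by Theorem 1.

Conversely, take a finite-state process with state set $S$. Give the TRBM node $(s,a)\in S\times X$ the input

$$\frac\beta2+\log s(a)-\beta d(v^{(t)},a)-\beta\Big(1-\sum_{(s',a'):\,s'a'=s}h^{(t-1)}_{s',a'}\Big).$$

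Use $b_{init}$ to replace the sum by $\mathbf 1[s=s_0]$ at time $0$. Suppose that exactly one node was on at time $t-1$, and that it leads to the state $s$. The configuration with $v^{(t)}=a$ and only the node $(s,a)$ on has weight $e^{\beta/2}s(a)$. Every other configuration has weight at most $1$. The same holds at time $0$ with $s=s_0$. Letting $\beta\to\infty$ gives pointwise convergence to the process.

**Step 2:** Suppose that $P_\pi$ is generated by an RTRBM, for some TRBM and some $\pi$. By Theorem 1 it is finite-state. Distinct predictive states are therefore at least some $\eta>0$ apart in the supremum norm over words.

Observing a symbol updates the distribution of the next hidden state by a positive matrix, followed by normalization. Such a map has an image of finite diameter in Hilbert's projective metric and contracts that metric by a factor less than $1$ (Birkhoff, 1957). Hence for large $m$, all words $w$ of length $m$ and all $u$, the processes $P_\pi(\cdot\mid uw)$ and $P_\pi(\cdot\mid w)$ are less than $\eta$ apart. They are then equal, so $P_\pi$ has finite time dependence.

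The time shifts of $P_\pi$ have the same transition probabilities and converge to the stationary version. So the stationary version has finite time dependence too.

**Step 3:** Let $R$ have time dependence $m$. Theorem 1 supplies an RTRBM, and we construct a TRBM. The distribution of $v^{(t)}$ given the past is a function of the context

$$y=\left(v^{(t-1)},\dots,v^{(t-m)},\mathbf 1[t\ge1],\dots,\mathbf 1[t\ge m]\right),$$

where visible vectors at negative times are $\mathbf 0$.

Give each bit of lag $l$ its own chain of $l$ hidden nodes. The first node has input $\beta(2v_i^{(t)}-1)$ for a visible bit and $\beta$ for an indicator bit. Each later node has input $\beta(2h'-1)$, where $h'$ is the previous value of its predecessor. Set $b_{init}=0$, which amounts to having all nodes off at time $-1$. At time $t-1$ the ends of the chains hold a noisy copy $\tilde y$ of $y$. Each copying step fails with probability $\tau/(1+\tau)$, where $\tau=e^{-\beta}$.

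For every possible context $y'$ and symbol $a'$, add a node with input

$$\log\rho_{y',a'}-\beta d(v^{(t)},a')-\beta d(\tilde y,y').$$

When we sum out $h^{(t)}$, each of the $m$ chain nodes attached to $v_i$ contributes the factor $(1+\tau)e^{\beta v_i}$. Setting $c_i=-m\beta$ cancels their dependence on $v_i$. Given $h^{(t-1)}$, the probability that $v^{(t)}=a$ is then proportional to

$$\prod_{y',a'}\left(1+\rho_{y',a'}\,\tau^{d(a,a')+d(\tilde y,y')}\right).$$

The copies used at time $t$ influence no earlier visible vector. Given the visible past, the distribution of $\tilde y$ therefore depends only on $y$ and $\tau$. Averaging over $\tilde y$ gives a rational function of $(\rho,\tau)$ that is regular at $\tau=0$ and equals (5) there, with $y$ in place of $s$. The implicit function theorem again gives the transition probabilities of $R$ exactly for small $\tau>0$.

**Step 4:** Let $\mathbf R$ consist of all the processes $P_\pi$ of the given TRBM. Let $\mathbf Q$ consist of all $Q_z$ with $N$ hidden nodes, parameters in $[-\Theta,\Theta]$ and $\|z\|_\infty\le(N+2)\Theta$. Both families are compact and closed under conditioning. If $\mathbf Q$ approximated some $P_\pi$, it would contain $P_\pi$ by compactness. Step 2 would then contradict the hypothesis. Now apply Lemma 1. ■

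The hypothesis in (c) is necessary. If the stationary version has finite time dependence, an RTRBM generates it. The divergence from $P_\pi$ to this RTRBM is at most $\log\max_h\pi(h)/\bar\pi(h)$ for every $T$, where $\bar\pi$ is the stationary distribution.

## 3. Non-Approximation Results for Softmax Networks

We now allow the weights of the deterministic model to diverge.

A *circuit* has inputs $\theta\in\mathbb R^p$ and finitely many gates. Each gate is either $\exp$ or a function whose graph is defined by polynomial equations and inequalities with rational coefficients. Arithmetic, maxima and square roots are allowed, with the value $0$ where they are undefined. Other real constants count as parameters. The *depth* is the largest number of $\exp$ gates on a path.

A *softmax model* with $p$ parameters and depth $J$ on $T$ steps has the form

$$Q_\theta(a\mid u)\propto\exp\ell_{u,a}(\theta),\qquad |u|<T,$$

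where every $\ell_{u,a}$ is a circuit of depth at most $J$. These circuits may have any size and may depend on $(u,a)$ in any way.

A *recurrent architecture* has a fixed circuit updating a real state vector for each input symbol, and a fixed circuit computing the logits from the state. We count the initial state among the parameters, so its family of processes is closed under conditioning. Its depth on $T$ steps is $O(T)$. Sigmoid, tanh and ReLU networks, LSTMs, GRUs and stacks of these are all included. Logarithm and softplus gates are not.

**Theorem 3:** *Fix a TRBM with one hidden node, $W\ne0$ and $W'\ne0$. Let $P_x$ be its process when $h^{(0)}=1$ with probability $x$.*

*(a) There are an integer $k\ge1$ and a countable set of exceptional $x$ such that, for every other $x\in[0,1]$ and every $T\ge1$, a softmax model with $p$ parameters and depth $J$ that approximates $P_x$ on $T$ steps satisfies*

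$$p(J+1)\ge2^{\lfloor(T-1)/k\rfloor}.$$

*(b) For every recurrent architecture there are $\epsilon>0$ and $L$ such that*

$$KL_T(P_x\|Q_\theta)\ge\epsilon\lfloor T/L\rfloor$$

*for all $x\in[0,1]$, all $T$ and all $\theta\in\mathbb R^p$.*

A lookup table has $O(2^{nT})$ parameters and depth $0$, so (a) is optimal up to the constant in the exponent.

The correct logits are logarithms of exponentially many independent rational functions of $x$. The difficulty is that one parameter can hide many logarithms at different scales. Indeed, if $\theta_i=\log g_i+\log(1+\tau\theta_{i+1})$, then

$$\theta_{i+1}=(e^{\theta_i}/g_i-1)/\tau.$$

As $\tau\to0$, a circuit that can compute the $g_i$ recovers one new logarithm per layer from $\theta_1$ and $\tau$. We will show that a layer of any width recovers at most $p$.

To handle all ways in which the weights can diverge, we use the field $\mathbb T$ of logarithmic-exponential series. Recall that the Hahn field over an ordered abelian group $\mathfrak M$ of monomials consists of the formal real series $\sum c_{\mathfrak m}\mathfrak m$ whose supports contain no infinite increasing sequence.

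**Fact C** (van den Dries et al., 1997, 2001). *There is an ordered exponential field $\mathbb T\supset\mathbb R$, containing positive infinitesimals, that satisfies the same first-order statements with real constants as $(\mathbb R,+,\times,<,\exp)$. It is an ordered subfield of a Hahn field $\mathbb H$ with monomial group $\mathfrak M$. Each $y\in\mathbb T$ splits in $\mathbb T$ as $y^\uparrow+y^\circ+y^\downarrow$, with monomials greater than, equal to and less than $1$ respectively. Moreover $\mathfrak M=\{e^{y^\uparrow}:y\in\mathbb T\}$ and*

$$e^y=e^{y^\uparrow}e^{y^\circ}\sum_{i\ge0}(y^\downarrow)^i/i!.\tag{6}$$

An element is *finite* if $y^\uparrow=0$. Its *standard part* is then the real number $y^\circ$.

**Fact D** (Kirby, 2010, Theorem 1.1, together with the countability of exponential-algebraic closures in $\mathbb R$). *Fix finitely many real numbers. For all but countably many $x\in\mathbb R$ there is a derivation $\partial$ of $\mathbb R$ that vanishes on those numbers, has $\partial x\ne0$, and satisfies $\partial e^y=e^y\partial y$ for all real $y$.*

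Given $\theta\in\mathbb T^p$, let $K_0$ be the set of elements of $\mathbb T$ algebraic over $\mathbb Q(\theta)$. Let $K_{j+1}$ be the set of elements of $\mathbb T$ algebraic over $K_j(e^{K_j})$. Write $\bar K_j\subset\mathbb R$ for the field of standard parts of finite elements of $K_j$, and put $K_{-1}=\bar K_{-1}=\{0\}$. The output of a gate other than $\exp$ is algebraic over its inputs. Hence a circuit of depth $J$, evaluated at $\theta$, has its value in $K_J$.

The following lemma is a layer-by-layer analogue of Abhyankar's inequality for valued fields.

**Lemma 2:** *For every $j\ge0$, any $p+1$ elements of $\bar K_j$ are algebraically dependent over $\mathbb Q(\bar K_{j-1},e^{\bar K_{j-1}})$.*

**Proof:** See Appendix B.

**Proof of Theorem 3:** Step 1 finds the independent logarithms, and Step 2 places them in $\bar K_J$. Step 3 bounds their number, which proves (a). Step 4 deduces (b).

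**Step 1:** Put $\lambda_a=\log(B(a\mid1)/B(a\mid0))$. Since $W\ne0$, we can fix symbols $a,a'$ with $\lambda_a\ne\lambda_{a'}$. The log likelihood ratio $r(w)=\log(P_1(w)/P_0(w))$ satisfies $r(aw)=g_a(r(w))$, where

$$g_a(y)=\lambda_a+\psi(y),\qquad\psi(y)=\log\frac{A(0\mid1)+A(1\mid1)e^y}{A(0\mid0)+A(1\mid0)e^y},$$

and likewise for $a'$. The matrix $A$ is positive, and it is invertible because $W'\ne0$. Thus $\psi$ is bounded and injective, with Lipschitz constant less than $1$.

The contractions $g_a$ and $g_{a'}$ have different fixed points, so their $k$th iterates have disjoint ranges for some $k$. Let $\mathcal W$ be the set of words made of $\lfloor(T-1)/k\rfloor$ blocks, each equal to $a^k$ or $(a')^k$. By injectivity, the numbers $r(wa)$ and $r(wa')$ for $w\in\mathcal W$ are all distinct.

Apply Fact D to the entries of $A$ and $B$. Let $x$ be non-exceptional and put $C=\ker\partial$. The field $C$ is closed under $\exp$, and $x$ is transcendental over it. We have

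$$P_x(w)=P_0(w)\left(1+(e^{r(w)}-1)x\right)\in C[x].$$

So the polynomials $P_x(wa)$ and $P_x(wa')$ for $w\in\mathcal W$ are pairwise coprime, and at most one is constant. By unique factorization, the numbers

$$y_w=\log\frac{P_x(wa)}{P_x(wa')},\qquad w\in\mathcal W,$$

are $\mathbb Q$-linearly independent modulo $C$.

**Step 2:** Suppose the model approximates $P_x$ on $T$ steps. Then for every $\epsilon>0$ there is $\theta$ such that

$$|\ell_{w,a}(\theta)-\ell_{w,a'}(\theta)-y_w|<\epsilon\quad\text{for all }w\in\mathcal W.$$

This is a first-order statement, so it holds in $\mathbb T$. Taking $\epsilon$ infinitesimal gives $\theta\in\mathbb T^p$ for which every $y_w$ lies in $\bar K_J$.

**Step 3:** Let $S_J=\{y_w:w\in\mathcal W\}$. Algebraic relations involve only finitely many coefficients. Working downwards with Lemma 2, we can therefore choose finite sets $S_j\subset\bar K_j$, with $S_{-1}$ empty, such that $S_j$ has transcendence degree at most $p$ over $\mathbb Q(S_{j-1},e^{S_{j-1}})$.

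Let $Y_j$ be the $\mathbb Q$-span of $C,S_0,\dots,S_j$, and define

$$G_j=\{y\in Y_j:e^y\text{ is algebraic over }C(x)\},\qquad F_j=C(x,Y_j,e^{Y_j}).$$

Thus $Y_{-1}=G_{-1}=C$ and $F_{-1}=C(x)$.

Up to an algebraic extension, $F_j$ is obtained from $F_{j-1}$ by adjoining $S_j$ and the exponentials of a basis of $Y_j/(Y_{j-1}+G_j)$. Since $G_j\cap Y_{j-1}=G_{j-1}$,

$$\operatorname{td}_{F_{j-1}}F_j\le p+\dim_{\mathbb Q}Y_j/Y_{j-1}-\dim_{\mathbb Q}G_j/G_{j-1}.$$

Summing over $0\le j\le J$ gives

$$\operatorname{td}_CF_J\le1+p(J+1)+\dim_{\mathbb Q}Y_J/C-\dim_{\mathbb Q}G_J/C.$$

Fact A, applied to $\partial$, gives $\operatorname{td}_CF_J\ge1+\dim_{\mathbb Q}Y_J/C$. Hence $\dim_{\mathbb Q}G_J/C\le p(J+1)$. Every $y_w$ lies in $G_J$, so $|\mathcal W|\le p(J+1)$. This proves (a).

**Step 4:** Observing the symbol $a$ updates the log odds of the next hidden state by $y\mapsto\psi^*(y+\lambda_a)$, where $\psi^*$ is defined like $\psi$ from the transpose of $A$. The maps for $a$ and $a'$ are again bounded injective contractions with different fixed points. The argument of Step 1 shows that the predictive states of any $P_x$ include $P_{x'}$ for infinitely many $x'$.

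Suppose a recurrent architecture approximates some $P_x$. Being closed under conditioning, it approximates all these $P_{x'}$. For each $T$, the set of $x'$ such that it approximates $P_{x'}$ on $T$ steps is thus infinite. This set is definable, so by Fact B it contains an interval, and hence a non-exceptional point. Part (a) now applies for every $T$, with $p$ fixed and $J=O(T)$. This is impossible for large $T$.

So the architecture approximates no $P_x$. Lemma 1, with $\mathbf R=\{P_x:0\le x\le1\}$, proves (b). ■

Step 4 also shows that none of the processes $P_x$ is finite-state. Theorem 2(c) therefore applies to every TRBM in Theorem 3.

## 4. Conclusion

Finite time dependence entered the work of Odense and Edwards as a sufficient condition for approximation. For strictly positive processes it is also the exact condition under which both machines can generate the same law. The proposed equivalence fails for approximation at fixed size as well, since TRBMs of bounded size approximate no RTRBM with infinitely many predictive states.

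One hidden node with $W\ne0$ and $W'\ne0$ already gives such an RTRBM. Take $a$ with $W^\top a\ne0$. The maps $\phi_{\mathbf 0}$ and $\phi_a$ are strictly monotone in the same direction and nowhere equal, so they cannot both preserve a finite nonempty set. By (2), distinct states give distinct predictions.

Theorem 3 shows that the logarithm in the exact construction of Svete et al. (2024) cannot be replaced by any fixed amount of sigmoid, ReLU or gated computation, even in a limit of diverging weights. It is a statement about arbitrary precision. Our proof gives no estimate of $\epsilon$, and a large enough network can make the loss per step as small as desired.

One case is not settled. Theorem 2(c) assumes bounded weights, and Theorem 3 does not cover the RTRBM, because the logarithm of (2) contains softplus terms. We expect that RTRBMs of fixed size with unrestricted weights also fail to approximate the TRBMs of Theorem 3, but we have not proved this.

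## Appendix A.

The main notation is collected here.

| Symbol | Meaning |
|---|---|
| $R(\cdot\mid u)$ | predictive state after the word $u$ |
| $A$, $B$ | hidden transition and emission probabilities of a TRBM |
| $P_\pi$, $P_x$ | TRBM process with a given initial hidden distribution |
| $Q_z$, $\phi_u(z)$ | RTRBM process started at $z$, and its state after $u$ |
| $U$, $E_u$ | core space, and field generated by exponentials of core coordinates at $u$ |
| $\mathbb T\subset\mathbb H$ | logarithmic-exponential series and their Hahn field |
| $K_j$, $\bar K_j$ | field obtained after $j$ layers of exponentials, and its standard parts |

## Appendix B.

This appendix contains the proofs of the two lemmas.

**Proof of Lemma 1:** Suppose that for every $L$ there are $R_L\in\mathbf R$ and $Q_L\in\mathbf Q$ with $KL_L(R_L\|Q_L)<1/L$. Along a subsequence, $R_L$ converges to some $R\in\mathbf R$. By Pinsker's inequality $Q_L$ converges pointwise to $R$ along the same subsequence, contrary to the hypothesis.

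Hence for some $L$ we have $KL_L\ge\epsilon:=1/L$ on $\mathbf R\times\mathbf Q$. Split the $T$ steps into blocks of length $L$ and use the chain rule. Both families are closed under conditioning, so each complete block contributes at least $\epsilon$. ■

**Proof of Lemma 2:** We lift derivations from the standard parts to the series, and then count dimensions.

Suppose $f_0,\dots,f_p\in K_j$ are finite and their standard parts are algebraically independent over $F=\mathbb Q(\bar K_{j-1},e^{\bar K_{j-1}})$. The $f_i$ are obtained from $\theta$ in finitely many steps. Each step adjoins an element algebraic over the earlier ones, or the exponential of an earlier element lying in $K_{j-1}$. Let $V\subset K_{j-1}$ be the $\mathbb Q$-span of the arguments of these exponentials.

In Steps 1 to 3 we show that for every derivation $D$ of $\mathbb R$ vanishing on $F$, there is a derivation $\tilde D$ of $\mathbb H$ such that

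- **(i)** $\tilde De^y=e^y\tilde Dy$ for all $y\in V$;
- **(ii)** $\tilde Df-D(f^\circ)$ is infinitesimal for every finite $f$.

**Step 1:** Let $D$ act on $\mathbb H$ coefficient by coefficient. For a homomorphism $\chi:\mathfrak M\to(\mathbb R,+)$, put

$$\partial_\chi\sum c_{\mathfrak m}\mathfrak m=\sum\chi(\mathfrak m)c_{\mathfrak m}\mathfrak m.$$

These maps are derivations that do not enlarge supports. They may be applied term by term to the sum in (6), because each monomial receives only finitely many contributions.

For a derivation $\Delta$, put $\omega_y(\Delta)=e^{-y}\Delta e^y-\Delta y$. This is $\mathbb Q$-linear in $y$ and $\mathbb H$-linear in $\Delta$. By (6),

$$\omega_y(D)=e^{-y^\circ}De^{y^\circ}-Dy^\circ-Dy^\uparrow,\qquad\omega_y(\partial_\chi)=\chi(e^{y^\uparrow})-\partial_\chi y^\uparrow.\tag{7}$$

Both expressions vanish for finite $y\in V$, since then $y^\uparrow=0$ and $y^\circ,e^{y^\circ}\in F$. It remains to correct $D$ on the infinite elements of $V$.

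**Step 2:** Write $f\preceq g$ if $|f|$ is at most a real multiple of $|g|$, and $f\prec g$ if $f/g$ is infinitesimal. The subspaces $\{y\in V:y\preceq g\}$, for $g\succeq1$, form a finite chain that starts with the finite elements of $V$. Extend a basis along this chain, and let $y_1\preceq\dots\preceq y_r$ be the infinite basis vectors. A rational combination with a nonzero coefficient on $y_i$ is never $\prec y_i$. The same holds for combinations of the $y_l^\uparrow$, which differ from the $y_l$ by finite elements.

The set $\mathfrak M_i=\{\mathfrak m:\log\mathfrak m\prec y_i\}$ is a convex divisible subgroup of $\mathfrak M$. We have just seen that $y_i^\uparrow$ lies outside the $\mathbb Q$-span of $\log\mathfrak M_i$ and the other $y_l^\uparrow$. So there is a homomorphism $\chi_i$ that vanishes on $\mathfrak M_i$ and has $\chi_i(e^{y_l^\uparrow})=\mathbf 1[i=l]$. Put $\partial_i=\partial_{\chi_i}$.

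Let $O_i$ be the ring of series whose support is bounded above by an element of $\mathfrak M_i$. Let $I_i$ be its ideal of series whose support lies below all of $\mathfrak M_i$. These have the following properties.

- $O_1\subset\dots\subset O_r$, and each $O_i$ contains the finite elements.
- Every element of $I_i$ is infinitesimal.
- $y_i^\uparrow\in O_i$, because $\log|y_i|\prec y_i$.
- $D$ and all the $\partial_l$ preserve $O_i$.
- $\partial_iO_i\subset I_i$, because $\mathfrak M_i$ is convex and $\chi_i$ vanishes on it.

**Step 3:** We look for $\tilde D=D+\sum_l\xi_l\partial_l$ with $\xi_l\in\mathbb H$. By (7), property (i) is the linear system

$$\sum_l\Omega_{il}\,\xi_l=-\omega_{y_i}(D),\qquad\Omega_{il}=\mathbf 1[i=l]-\partial_ly_i^\uparrow,\qquad1\le i\le r.$$

The entries and right side of row $i$ lie in $O_i$. Also $\partial_ly_i^\uparrow\in I_l$ whenever $l\ge i$.

Let $\Omega^{(i)}$ be the leading $i\times i$ block. Its entries lie in $O_i$, and modulo $I_i$ its last column is the last unit vector. Hence $\det\Omega^{(i)}\equiv\det\Omega^{(i-1)}$ modulo $I_i$, where the empty determinant is $1$. By induction every $\det\Omega^{(i)}$ is $1$ plus an infinitesimal. Thus $\Omega^{(i)}$ is invertible over $O_i$, and the system has a solution $\xi$.

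We show by downward induction that $\xi_i\in O_i$. Suppose $\xi_l\in O_l$ for all $l>i$. In the first $i$ equations, the terms involving such a $\xi_l$ lie in $I_l$, so they are infinitesimal. Therefore $\Omega^{(i)}(\xi_1,\dots,\xi_i)^\top$ has entries in $O_i$, and $\xi_i\in O_i$.

For finite $f$, each $\xi_i\partial_if$ now lies in $I_i$. The difference $Df-D(f^\circ)$ is also infinitesimal. This proves (ii).

**Step 4:** By algebraic independence there are derivations $D_0,\dots,D_p$ of $\mathbb R$ that vanish on $F$ and have $D_i(f_l^\circ)=\mathbf 1[i=l]$. By (ii), the matrix $(\tilde D_if_l)$ differs from the identity by infinitesimals, so it is invertible.

The $p+1$ vectors $\tilde D_i\theta\in\mathbb H^p$ are linearly dependent. Hence some nontrivial $\mathbb H$-linear combination $\Delta$ of the $\tilde D_i$ vanishes on $\theta$. The kernel of $\Delta$ is a field that contains every element of $\mathbb H$ algebraic over it. By (i), it contains $e^y$ whenever it contains $y\in V$. Following the steps that produce the $f_l$ from $\theta$, we find that $\Delta f_l=0$ for every $l$. This contradicts the invertibility of $(\tilde D_if_l)$. ■
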